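\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\begin{document}

\title{State-aware Randomized Sampling Attains Half of the Optimal Tracking Utility for Finite Irreducible Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study real-time tracking of a finite irreducible Markov source over an erasure channel, with a receiver that cannot tell an erasure from silence. Performance is the long-run average of a nonnegative utility that is largest for the correct action and does not increase with the consecutive error. The state-aware randomized stationary (RS) policy samples with a probability that depends only on the current state. We compare it with arbitrary joint designs of transmitter and receiver, which may use memory, perfect feedback, and signaling through silence. With a suitable predictive receiver, an RS policy of sampling rate $b$ earns at least the fraction $b/(b+\eta-b\eta)$ of the utility of any protocol of rate $\eta$. At equal rates this is $1/(2-\eta)>1/2$. Feedback-free protocols whose packets carry the current sample and a header of fixed size cannot guarantee a larger fraction, even with unlimited memory. For such packets, feedback is therefore worth a factor of exactly $2-\eta$ in the worst case. For utilities that depend only on the current state and action, we give an algorithm that approaches the guarantee with a number of operations polynomial in the number of states. We also obtain guarantees for receivers that hold the last sample, under balanced accuracy, and for independent links that share a collision channel.
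\end{abstract}

\section{Introduction}
In goal-oriented communication, a sensor spends a limited number of transmissions so that a remote actuator acts correctly when it matters. The best way of doing so can be intricate. The transmitter may use acknowledgments (ACKs) to follow what the receiver believes, and the receiver may draw conclusions from the absence of packets. The two sides must then be designed together.

Salimnejad, Kountouris, and Pappas \cite{source} proposed a much simpler rule. Their \emph{state-aware randomized stationary} (RS) policy tosses a coin whose bias depends on the current state, so it needs neither memory nor feedback. For a two-state source, they optimized the two biases and identified regimes in which this rule beats three other policies. Their work raises a basic question: how much can the rule lose against the \emph{best possible} protocol, on an \emph{arbitrary} source?

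We answer this question exactly, in terms of the worst-case ratio of utilities, when the RS sampler is paired with a predictive receiver. The answer depends only on the sampling budgets. In particular, it does not involve the number of states, the speed of the source, or the erasure probabilities.

\subsection{Related work}
The cost of actuation error and the semantics-aware policy come from \cite{pappas}, and the consecutive error from \cite{tcom}. Closed-form analyses of randomized policies now cover symmetric $N$-state sources \cite{sal26} and binary sources on multi-packet reception channels \cite{mpr}. Constrained closed-loop scheduling is treated in \cite{luo}, feedback-free random access for binary sources in \cite{cocco}, and query rates that depend on the last received sample in \cite{liyan}.

With reliable feedback, jointly optimal strategies have a threshold structure for sources with suitable symmetry \cite{lipsa,nayyar,chak}. For general sources the information carried by silence matters \cite{santi}. With unreliable feedback, \cite{soleymani} treats linear Gaussian sources. The recent work \cite{planchon} gives conditions under which ACKs are unnecessary when the transmitter observes the receiver's actions, and it describes the general problem with a missing backward channel as unsolved. Our feedback-free transmitters observe nothing about the receiver.

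The closest guarantees that we know concern the age of information, which does not depend on the source values. There, randomized stationary scheduling is within a factor of two of optimal \cite{kadota}, and a factor of four is achievable under sampling and transmission constraints with arbitrary feedback delay \cite{banerjee}. We are not aware of an earlier constant-factor comparison between a feedback-free policy and the joint optimum for general Markov sources.

Several proof ideas have precedents. We split the benchmark's reward into two parts, each paid for by the simple policy. This is the pattern of prophet inequalities \cite{samuel} and of balanced relaxations for restless bandits \cite{guha}. Turning such an inequality into an algorithm through regret minimization comes from work on the price of anarchy \cite{blum,rough}, and we use the gradient method of \cite{zink}. The last step of our impossibility proof is a discrete-time form of the known fact that switching the inflow does not improve the throughput of a bottleneck \cite{sadeghi}.

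\subsection{Contributions}
For sampling budgets $b,\eta\in(0,1)$, let
\begin{equation}
\rho(b,\eta)=\frac{b}{b+\eta-b\eta}.
\end{equation}
In the model of Section~\ref{sec:model}, we prove the following.
\begin{enumerate}
\item For every protocol of rate at most $\eta$, one RS policy of rate at most $b$ and one predictive receiver retain the fraction $\rho(b,\eta)$ of its utility. This holds for all utilities of the model simultaneously (Theorem~\ref{th:main}).
\item The fraction $\rho(b,\eta)$ is the best that feedback-free protocols can guarantee when packets carry the current sample and a header of fixed size (Theorem~\ref{th:feedback}). The RS policy is thus minimax optimal in that class.
\item If both receivers hold the last sample, as in \cite{source}, the same fraction is guaranteed for balanced accuracy. For doubly stochastic sources this is the probability of correct reconstruction (Theorem~\ref{th:hold}).
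\item For independent links with separate receivers on a collision channel, feedback-free RS policies give every link at least one fifth of its utility under any centralized scheduler (Theorem~\ref{th:aloha}).
\item For utilities that depend only on the current state and action, an explicit algorithm approaches the fraction $\rho(b,\eta)$ without computing an optimal protocol (Theorem~\ref{th:alg}).
\end{enumerate}

\section{System Model}\label{sec:model}
The source $X(1),X(2),\ldots$ is a stationary irreducible Markov chain on a set $\X$ of $N$ states, with transition matrix $P$ and stationary distribution $\mu$. A packet sent in state $i$ is decoded with probability $s_i\in(0,1]$. Formally, the channel state is $h(t)=\one\{\zeta(t)\le s_{X(t)}\}$, where the $\zeta(t)$ are i.i.d.\ uniform on $[0,1]$ and independent of the source.

A \emph{protocol} $\Pi$ consists of a transmitter and a receiver. They share a random seed $\omega$, independent of the source and the channel. The transmitter chooses whether to sample and transmit, $\alpha(t)\in\{0,1\}$, and what the packet contains. Both choices may be any measurable functions of
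\[
\omega,\quad X(1),\ldots,X(t),\quad h(1),\ldots,h(t-1).
\]
This includes perfect ACK feedback. Slot $t$ is a \emph{delivery} if $\alpha(t)h(t)=1$. The receiver observes the packet at a delivery and a blank otherwise, so erasure and silence look the same. Its action $\hat X(t)\in\X$ is a measurable function of $\omega$ and its observations up to slot $t$. We take this function to be defined on all observation sequences. Actions do not affect the source.

To account for persistent errors, fix a set $\mathcal E$ of pairs $(i,j)$ with $i\ne j$. Let $\Delta(0)=0$ and
\begin{equation}\label{eq:counter}
\Delta(t)=\big(\Delta(t-1)+1\big)\one\{(X(t),\hat X(t))\in\mathcal E\}.
\end{equation}
A \emph{utility} is such a set $\mathcal E$ together with a function $u$ satisfying
\begin{equation}\label{eq:utility}
0\le u(i,j,d+1)\le u(i,j,d)\le u(i,i,0)<\infty
\end{equation}
for all $i,j\in\X$ and integers $d\ge0$. Write $u_t=u(X(t),\hat X(t),\Delta(t))$. The average utility and the rate of $\Pi$ are
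\begin{align*}
U(\Pi)&=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E[u_t],\\
R(\Pi)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\alpha(t)].
\end{align*}
Let $U^*(\eta)$ be the supremum of $U(\Pi)$ subject to $R(\Pi)\le\eta$.

The following metrics of \cite{source} fit this definition.
\begin{enumerate}
\item \emph{Reconstruction error:} $u=\one\{i=j\}$ gives $U=1-P_E$, where $P_E$ is the time-averaged error probability.
\item \emph{Cost of actuation error:} for costs $C_{i,j}\ge0$ with $C_{i,i}=0$, take $u=\max_kC_{i,k}-C_{i,j}$. Then $U=\bar C-P_E^C$, where $P_E^C$ is the average cost and $\bar C=\sum_i\mu_i\max_kC_{i,k}$.
\item \emph{Consecutive errors:} $u=\one\{d\le n\}$ gives one minus the violation probability. Taking all mismatches in $\mathcal E$ gives the consecutive error, and taking a single pair gives its importance-aware version.
\end{enumerate}

\section{Sampling and Transmission Policies}
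An RS policy samples in state $i$ with probability $p_i$, using fresh randomness in each slot, and sends only $X(t)$. It is convenient to work with the \emph{odds} $\theta_i$, so that
\[
p_i=\frac{\theta_i}{1+\theta_i}.
\]
The rate is $\sum_i\mu_ip_i$. By Jensen's inequality,
\begin{equation}\label{eq:rate}
\sum_i\mu_i\theta_i=\frac b{1-b}\quad\Longrightarrow\quad\sum_i\mu_ip_i\le b.
\end{equation}

A \emph{plan} is a sequence of actions $\phi=(\phi(1),\phi(2),\ldots)\in\X^{\mathbb N}$. A \emph{predictive receiver} is specified by a distribution $\lambda_i$ on plans for each state $i$. When state $i$ is delivered, it takes action $i$ and draws a fresh plan $\phi$ from $\lambda_i$. It takes action $\phi(n)$ after $n$ further slots, until the next delivery. Before the first delivery it takes a fixed action. The \emph{hold receiver} of \cite{source} is the case $\phi=(i,i,\ldots)$.

We compare $U^*$ with two classes of protocols.
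\begin{enumerate}
\item \emph{RS protocols:} an RS policy is paired with a predictive receiver. The supremum of the utility at rate at most $b$ is $U^{\rm RS}(b)$.
\item \emph{Feedback-free protocols:} each packet consists of $X(t)$ and a header of $B$ bits. The header and $\alpha(t)$ are arbitrary functions of $\omega,X(1),\ldots,X(t)$, and the receiver is arbitrary. The supremum at rate at most $b$ is $U^{\rm FF}_B(b)$.
\end{enumerate}
The second class contains the first, as well as periodic and change-aware sampling. Hence $U^{\rm RS}(b)\le U_B^{\rm FF}(b)\le U^*(b)$.

\section{Performance Analysis}
In this section we compute the utility of an RS protocol and bound that of an arbitrary protocol by an expression of the same form.

\subsection{Utility of an RS Protocol}
Fix a nonzero vector of odds $\theta\in[0,\infty)^N$. Start the source at $X(0)=i$, set $\hat X(0)=i$ and $\Delta(0)=0$, and take $\hat X(n)=\phi(n)$ for $n\ge1$. Let $\tau\ge1$ be the first later slot in which the RS policy makes a delivery. Define
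\begin{equation}
v_\theta(i,\phi)=\E_i\Big[\sum_{n=0}^{\tau-1}u_n\Big],
\end{equation}
and let $v_\theta(i,\lambda)=\int v_\theta(i,\phi)\lambda(d\phi)$.

\begin{lemma}\label{lem:rs}
The function $v_\theta(i,\cdot)$ is bounded and continuous in the product topology. The RS protocol with odds $\theta$ and plan distributions $\lambda_i$ has utility
\begin{equation}\label{eq:rs}
\sum_i\mu_is_i\frac{\theta_i}{1+\theta_i}\,v_\theta(i,\lambda_i).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:rs}.\end{proof}

\subsection{Comparison with an Arbitrary Protocol}
A \emph{sampling profile} of $\Pi$ is a limit point $x\in[0,1]^N$, as $T\to\infty$, of the vectors with entries
\[
\frac1T\sum_{t=1}^T\Pr[\alpha(t)=1\mid X(t)=i].
\]
A profile always exists, and it satisfies $\sum_i\mu_ix_i\le R(\Pi)$.

\begin{lemma}\label{lem:cut}
Let $\Pi$ be any protocol with sampling profile $x$, and let $\theta\ne0$. There are plan distributions $\lambda_i$ such that, for every utility,
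\begin{equation}\label{eq:cut}
U(\Pi)\le\sum_i\mu_is_i\frac{\theta_i+x_i}{1+\theta_i}\,v_\theta(i,\lambda_i).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:cut}.\end{proof}

The proof runs an imaginary RS policy beside $\Pi$ and cuts the time axis whenever either of them delivers. Between two cuts, the receiver of $\Pi$ sees only blanks, so it follows a plan. An RS receiver that starts the same plan in the same state keeps it for at least as long. The terms $\theta_i$ and $x_i$ in \eqref{eq:cut} count the two kinds of cuts.

\begin{theorem}\label{th:main}
Let $b,\eta\in(0,1)$. For every protocol $\Pi$ with $R(\Pi)\le\eta$, there is an RS protocol $\Pi'$ with $R(\Pi')\le b$ such that
\[
U(\Pi')\ge\rho(b,\eta)\,U(\Pi)
\]
for all utilities simultaneously. In particular,
\[
U^{\rm RS}(\eta)\ge\frac{U^*(\eta)}{2-\eta}.
\]
\end{theorem}
\begin{proof}
Let $x$ be a profile of $\Pi$ and put $\kappa=b/((1-b)\eta)$. Since $\sum_i\mu_ix_i\le\eta$, we can choose $\theta_i\ge\kappa x_i$ with $\sum_i\mu_i\theta_i=b/(1-b)$. Let $\Pi'$ use these odds and the distributions of Lemma~\ref{lem:cut}. Its rate is at most $b$ by \eqref{eq:rate}. Because $\theta_i+x_i\le(1+1/\kappa)\theta_i$, equations \eqref{eq:rs} and \eqref{eq:cut} give $U(\Pi)\le(1+1/\kappa)U(\Pi')$. Finally, $\kappa/(1+\kappa)=\rho(b,\eta)$.
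\end{proof}

\begin{remark}
For the cost of actuation error, the theorem reads
\[
P_E^C(\Pi')\le\rho\,P_E^C(\Pi)+(1-\rho)\bar C.
\]
The same $\Pi'$ satisfies the corresponding bounds for the reconstruction error and for every violation probability. This is useful when several metrics must be controlled together, as advocated in \cite{source}. Extra budget narrows the gap: for $\eta=0.01$ and $b=0.1$ we have $\rho>0.91$.
\end{remark}

\subsection{Receivers That Hold the Last Sample}
Prediction is needed in Theorem~\ref{th:main}. On a deterministic cycle of $N$ states, one delivery lets a predictive receiver be correct forever. A hold receiver is correct in at most a fraction $b+1/N$ of the slots.

We can, however, compare hold receivers with each other. Define \emph{balanced accuracy} as the utility $u=\one\{i=j\}/(N\mu_i)$. It averages the conditional probabilities $\Pr[\hat X=i\mid X=i]$ over the states, so rare states count as much as frequent ones. If $P$ is doubly stochastic, it equals $1-P_E$.

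\begin{theorem}\label{th:hold}
Let $b,\eta\in(0,1)$, and let $\Pi$ be any protocol with a hold receiver and $R(\Pi)\le\eta$. Some RS policy of rate at most $b$, with a hold receiver, has at least $\rho(b,\eta)$ times the balanced accuracy of $\Pi$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hold}.\end{proof}

\subsection{Random Access}
Consider $M$ links as in Section~\ref{sec:model}, with independent sources and independent channel variables. The links may have different parameters. A packet is now also lost if another link transmits in the same slot, and each receiver observes only the deliveries on its own link. A \emph{centralized protocol} chooses all transmissions from the histories of all sources and all past channel states.

\begin{theorem}\label{th:aloha}
For every centralized protocol, there are $M$ RS protocols with the following property. When they are run independently on the collision channel, every link obtains at least $1/5$ of its utility under the centralized protocol, for all utilities simultaneously.
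\end{theorem}
\begin{proof}See Appendix~\ref{app:aloha}.\end{proof}

\section{The Value of Feedback}
In this section we show that $\rho(b,\eta)$ cannot be increased. For RS protocols, a standard source already suffices.

\begin{lemma}\label{lem:sym}
Fix $b,\eta\in(0,1)$ and a common success probability $s\in(0,1]$, and put $c=1-\eta+s\eta$. Suppose that in each slot the source is redrawn uniformly from $N$ states with probability $s\eta/c$, and otherwise keeps its value. For $u=\one\{i=j\}$,
\[
U^*(\eta)\ge c,\qquad U^{\rm RS}(b)\le\rho(b,\eta)\,c+1/N.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:sym}.\end{proof}

On this source, a transmitter with memory can concentrate its packets just after each change. One might therefore expect memory to improve the worst-case guarantee even without feedback. The next theorem shows that it does not.

\begin{theorem}\label{th:feedback}
For all $b,\eta\in(0,1)$ and every fixed header size $B\ge0$,
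\[
\inf\frac{U_B^{\rm FF}(b)}{U^*(\eta)}=\inf\frac{U^{\rm RS}(b)}{U^*(\eta)}=\rho(b,\eta).
\]
The infima are over all sources, channels, and utilities of Section~\ref{sec:model} with $U^*(\eta)>0$. They are approached with a state-independent success probability, actuation costs in $\{0,1\}$, and a benchmark that uses only current samples, ACKs, and a hold receiver.
\end{theorem}
\begin{proof}See Appendix~\ref{app:feedback}.\end{proof}

In the construction, the state is a set of valid \emph{keys}, and the receiver is rewarded for naming one. Keys expire independently. With ACKs, the transmitter knows the receiver's key and transmits only when it has expired. New keys appear so quickly that a receiver can essentially name only a key born in one of its own delivery slots. Without ACKs, the transmitter therefore cannot know which expiration matters.

\begin{remark}
At $b=\eta$, Theorem~\ref{th:feedback} says that the supremum of the factor gained through feedback is $2-\eta$. The sources in the proof are very large and the success probability tends to zero. On a particular source the gain can be much smaller.
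\end{remark}

\section{Optimization Problem}\label{sec:opt}
The proof of Theorem~\ref{th:main} starts from a benchmark protocol. We now find good sampling probabilities directly, assuming that $u=u(i,j)$ does not depend on $d$ and is not identically zero. This includes the $N$-state form of the actuation cost problem of \cite{source}, with a predictive receiver.

Let $Q_{ij}=P_{ij}(1-s_jp_j)$, so that
\begin{equation}\label{eq:Q}
[Q^n]_{ik}=\Pr\nolimits_i[X(n)=k,\ \tau>n].
\end{equation}
The best action $n$ slots after the delivery of $i$ is
\begin{equation}\label{eq:bayes}
\phi_i(n)\in\arg\max_j\sum_k[Q^n]_{ik}u(k,j).
\end{equation}
This is the Bayesian decision, and it accounts for the information in the blanks. For a horizon $H$, define
\begin{equation}
\gamma_i^H=\frac{s_i}{1+\theta_i}\sum_{n=0}^{H-1}\max_j\sum_k[Q^n]_{ik}u(k,j).
\end{equation}
By Lemma~\ref{lem:rs}, a receiver that uses \eqref{eq:bayes} for $n<H$ earns at least $\sum_i\mu_i\theta_i\gamma_i^H$. By Lemma~\ref{lem:cut}, every protocol with profile $x$ satisfies
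\begin{equation}\label{eq:dual}
U(\Pi)\le\sum_i\mu_i(\theta_i+x_i)\gamma_i^\infty .
\end{equation}

Given an accuracy $\delta\in(0,1/3)$, set
\[
\bar\theta=\frac b{1-b},\quad a=\frac{b\,\delta\min_is_i}{N},\quad H=\Big\lceil\frac1a\ln\frac N{a\delta}\Big\rceil .
\]
Let $\mathcal W$ be the set of probability vectors with all entries at least $\delta/N$. Start from the uniform vector $w$ and repeat the following steps $M_0=\lceil2N^2/\delta^4\rceil$ times.
\begin{enumerate}
\item Set $\theta_i=\bar\theta w_i/\mu_i$, compute $\gamma^H$, and record the value $\bar\theta\langle w,\gamma^H\rangle$.
\item Set $g=\gamma^H/\langle w,\gamma^H\rangle$. Replace $w$ by the Euclidean projection of $w+(\delta^3/N^2)g$ onto $\mathcal W$.
\end{enumerate}
Output the odds with the largest recorded value. The receiver uses \eqref{eq:bayes} for $n<H$ and any fixed action afterwards.

\begin{theorem}\label{th:alg}
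For a utility $u(i,j)$, the output is an RS protocol of rate at most $b$ whose utility is at least
\[
(1-3\delta)\,\rho(b,\eta)\,U^*(\eta)
\]
for every $\eta\in(0,1)$. The algorithm uses $O(M_0HN^3)$ arithmetic operations, which is polynomial in $N$, $1/\delta$, $1/b$, and $1/\min_is_i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\begin{remark}
For every $\theta\neq0$, inequality \eqref{eq:dual} gives
\[
U^*(\eta)\le\sum_i\mu_i\theta_i\gamma_i^\infty+\eta\max_i\gamma_i^\infty .
\]
The first term is the utility of the RS policy with the Bayesian receiver. The second therefore bounds its distance from the joint optimum on the source at hand.
\end{remark}

\section{Conclusions}
We determined the worst-case utility ratio between state-aware randomized sampling, with a predictive receiver, and unrestricted closed-loop tracking of a finite irreducible Markov source. The ratio is $1/(2-\eta)$ at a common budget $\eta$. Transmitter memory does not improve it without feedback when packets carry the current sample and a fixed-size header.

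The guarantee is multiplicative in utility. No multiplicative guarantee on the error is possible for RS protocols, since the benchmark in Lemma~\ref{lem:sym} has zero error when $s=1$. Unbounded penalties, such as the untruncated mean consecutive error, are not covered. It also remains open how much a feedback-free transmitter gains by resending old samples or by using headers that grow with the source. Theorem~\ref{th:main} still gives such transmitters the fraction $\rho(b,\eta)$, but Theorem~\ref{th:feedback} does not apply to them.

\appendices

\section{Proof of Lemma \ref{lem:rs}}\label{app:rs}
The source is irreducible and $s_ip_i>0$ for some $i$. From any state, the probability of a delivery within the next $N$ slots is therefore bounded away from zero, so $\tau$ has a geometric tail. The series
\[
v_\theta(i,\phi)=\sum_{n\ge0}v^{(n)}(i,\phi),\quad v^{(n)}(i,\phi)=\E_i[u_n\one\{\tau>n\}],
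\]
thus converges uniformly in $\phi$. Its $n$th term depends only on $\phi(1),\ldots,\phi(n)$, which proves boundedness and continuity.

In any given slot, state $i$ is delivered with probability $\mu_is_ip_i$. The action is then $i$ and the counter \eqref{eq:counter} is zero. Splitting according to the last delivery $t-n$ gives
\[
\E[u_t]=\sum_{n=0}^{t-1}\sum_i\mu_is_ip_i\int v^{(n)}(i,\phi)\lambda_i(d\phi)+o(1),
\]
where $o(1)$ accounts for the event of no delivery by slot $t$. Letting $t\to\infty$ gives \eqref{eq:rs}. \hfill$\square$

\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}
Run $\Pi$, and let $\zeta'(t)$ be i.i.d.\ uniform variables independent of everything else. Call $t$ a \emph{mark} if $h(t)=1$ and $\zeta'(t)\le p_{X(t)}$. Marks are the deliveries of an imaginary RS policy, and they have no effect on $\Pi$. Call $t$ a \emph{cut} if it is a mark or a delivery of $\Pi$. Let $\mathcal F_t$ be generated by $\omega$ and by $X,\zeta,\zeta'$ up to slot $t$.

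Given $\mathcal F_{t-1}$ and $X(t)$, the decision $\alpha(t)$ is determined, while $\zeta(t)$ and $\zeta'(t)$ are still independent and uniform. Hence
\begin{multline}\label{eq:cutrate}
\Pr[t\text{ is a cut},\,X(t)=i]\\
=\mu_is_i\big(p_i+(1-p_i)\Pr[\alpha(t)=1\mid X(t)=i]\big).
\end{multline}

Let $\phi_\sigma(n)$ be the action that the receiver of $\Pi$ would take in slot $\sigma+n$ if it saw only blanks in slots $\sigma+1,\ldots,\sigma+n$. The plan $\phi_\sigma$ is $\mathcal F_\sigma$-measurable.

For each $\sigma$, consider an imaginary receiver on the same source path. In slot $\sigma$ it takes action $X(\sigma)$ and has counter zero. Afterwards it follows $\phi_\sigma$. Let $W_\sigma$ be its total utility from slot $\sigma$ up to, but not including, the first mark after $\sigma$. The Markov property gives
\begin{equation}\label{eq:W}
\E[W_\sigma\mid\mathcal F_\sigma]=v_\theta(X(\sigma),\phi_\sigma).
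\end{equation}

Let $\sigma<\sigma'$ be consecutive cuts. We claim that
\begin{equation}\label{eq:segment}
\sum_{t=\sigma}^{\sigma'-1}u_t\le W_\sigma .
\end{equation}
In slot $\sigma$, the imaginary receiver earns the largest possible utility, by \eqref{eq:utility}. For $\sigma<t<\sigma'$, the real receiver has seen only blanks since $\sigma$, so the two receivers take the same action. By induction in \eqref{eq:counter}, the imaginary counter is at most the real one, so the imaginary utility is at least $u_t$. Finally, the first mark after $\sigma$ is no earlier than $\sigma'$, and all further terms of $W_\sigma$ are nonnegative. This proves \eqref{eq:segment}.

Define measures on plans by
\[
m_i^T(\cdot)=\frac1T\sum_{t=1}^T\Pr[t\text{ is a cut},\,X(t)=i,\,\phi_t\in\cdot\,].
\]
The first cut has finite mean, and the event that $\sigma$ is a cut belongs to $\mathcal F_\sigma$. Summing \eqref{eq:segment} over the cuts $\sigma\le T$ and using \eqref{eq:W}, we obtain
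\begin{equation}\label{eq:finite}
\frac1T\sum_{t=1}^T\E[u_t]\le\sum_i\int v_\theta(i,\phi)\,m_i^T(d\phi)+O(1/T).
\end{equation}

The space $\X^{\mathbb N}$ is compact and metrizable. Within the sequence of horizons that defines $x$, choose a subsequence along which every $m_i^T$ converges weakly to a measure $m_i$. This choice does not involve the utility. By \eqref{eq:cutrate}, the mass of $m_i$ is
\[
\mu_is_i\big(p_i+(1-p_i)x_i\big)=\mu_is_i\frac{\theta_i+x_i}{1+\theta_i}.
\]
Let $\lambda_i$ be $m_i$ normalized, or any distribution if $m_i=0$. Since $v_\theta(i,\cdot)$ is bounded and continuous, passing to the limit in \eqref{eq:finite} proves \eqref{eq:cut}. \hfill$\square$

\section{Proof of Theorem \ref{th:hold}}\label{app:hold}
Choose $x$ and $\theta$ as in the proof of Theorem~\ref{th:main}. Let $G=\sum_{n\ge0}Q^n$, with $Q$ as in \eqref{eq:Q}. We first show that
\begin{equation}\label{eq:green}
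G_{ij}/\mu_j\le G_{ii}/\mu_i .
\end{equation}
The matrix $\tilde Q_{ji}=\mu_iQ_{ij}/\mu_j$ has row sums $1-s_jp_j\le1$, so it describes a killed Markov chain. For this chain, the expected number of visits to $i$ from $j$ is $\tilde G_{ji}=\mu_iG_{ij}/\mu_j$. The strong Markov property at the first visit to $i$ gives $\tilde G_{ji}\le\tilde G_{ii}=G_{ii}$, which is \eqref{eq:green}.

Use the cuts of Appendix~\ref{app:cut}. Suppose that $X(\sigma)=i$ and $\hat X(\sigma)=j$ at a cut $\sigma$. The hold receiver keeps action $j$ until the next cut. Its utility in that interval is at most that of keeping $j$ until the next mark, whose conditional mean is $G_{ij}/(N\mu_j)$. Summing over cuts and using \eqref{eq:cutrate} and \eqref{eq:green},
\[
U(\Pi)\le\sum_i\mu_is_i\frac{\theta_i+x_i}{1+\theta_i}\,\frac{G_{ii}}{N\mu_i}.
\]
The last factor equals $v_\theta(i,(i,i,\ldots))$. Lemma~\ref{lem:rs} and the inequality $\theta_i\ge\rho(b,\eta)(\theta_i+x_i)$ finish the proof. \hfill$\square$

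\section{Proof of Theorem \ref{th:aloha}}\label{app:aloha}
Dropping collided transmissions changes no delivery, so assume that the centralized protocol sends at most one packet per slot. On link $k$ it induces a protocol $\Pi_k$ in the sense of Section~\ref{sec:model}, once the sources and channel variables of the other links are included in the seed. Take profiles $x^k$ along a common sequence of horizons. Then $\sum_{k,i}\mu_i^kx_i^k\le1$. Set
\[
\theta_i^k=0.6\,x_i^k+0.02/M ,
\]
and take the plan distributions of Lemma~\ref{lem:cut}. Since $\theta_i^k\ge\frac38(\theta_i^k+x_i^k)$, a collision-free copy of link $k$ earns at least $\frac38U(\Pi_k)$.

By Jensen's inequality, the probability that all other links are silent in a given slot is
\[
\prod_{l\ne k}\sum_i\frac{\mu_i^l}{1+\theta_i^l}\ge\prod_{l\ne k}\frac1{1+\sum_i\mu_i^l\theta_i^l}\ge e^{-0.62}.
\]
Couple link $k$ with its collision-free copy by using the same source, channel, sampling coins, and plan draws. Whenever the last delivery of the copy was free of collision, the two have the same action and the same counter. The transmissions of the other links are independent of the copy. Link $k$ therefore earns at least $\frac38e^{-0.62}U(\Pi_k)\ge U(\Pi_k)/5$. \hfill$\square$

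\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}
Let $\epsilon=s\eta/c$. The semantics-aware policy uses a hold receiver and samples exactly when $X(t)\ne\hat X(t-1)$. Let $q_t=\Pr[\alpha(t)=1]$. The error probability in slot $t$ is $(1-s)q_t$, so
\[
q_{t+1}\le\epsilon+(1-\epsilon)(1-s)q_t .
\]
Thus $\limsup_tq_t\le\epsilon/(\epsilon+s-\epsilon s)=\eta$, and the utility is at least $1-(1-s)\eta=c$.

Now take an RS protocol, and condition on the last redraw up to slot $t$ occurring in slot $\sigma$. The new value is uniform and independent of the past. The action in slot $t$ can be correct only if there is a delivery in $[\sigma,t]$, or if the new value equals the action planned for slot $t$ at the end of slot $\sigma-1$. The second event has probability $1/N$. As $t\to\infty$, the probability of the first tends to
\[
\frac1N\sum_i\sum_{n\ge1}\epsilon(1-\epsilon)^{n-1}\big(1-(1-sp_i)^n\big).
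\]
The inner sum equals $sp_i/(\epsilon+(1-\epsilon)sp_i)$, which is concave and increasing in $p_i$. The average is therefore at most $sb/(\epsilon+(1-\epsilon)sb)=\rho(b,\eta)c$. \hfill$\square$

\section{Proof of Theorem \ref{th:feedback}}\label{app:feedback}
Theorem~\ref{th:main} shows that both infima are at least $\rho(b,\eta)$. Fix $s\in(0,1)$ and put $\epsilon=s\eta/(1-\eta+s)$. We construct a source with $s_i=s$ for all $i$ such that
\begin{align}
U^*(\eta)&\ge1-\eta,\label{eq:goal1}\\
U_B^{\rm FF}(b)&\le\frac{sb}{sb+(1-s)\epsilon}+\sqrt{2s}+s.\label{eq:goal2}
\end{align}
As $s\to0$, the right side of \eqref{eq:goal2} tends to $(1-\eta)\rho(b,\eta)$. Since $U^{\rm RS}\le U^{\rm FF}_B$, this proves the theorem.

\emph{Step 1: The source.}
Time is divided into frames of $L$ slots. The state is $(\ell,A)$, where $\ell\in\{1,\ldots,L\}$ is the position in the frame and $A\subseteq\{1,\ldots,n\}$ is the set of keys that are on. We choose $L$ and $n$ in Step 2. Let
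\[
K=2+(1+2^B)^L/s,\qquad\beta_\ell=K^{\ell-L-1}.
\]
Each frame starts afresh from $A_0=\emptyset$, and the keys evolve independently. At position $\ell$, a key that was off turns on with probability $\beta_\ell$, and a key that was on turns off with probability $\epsilon$. This is a finite irreducible chain, and in stationarity the position is uniform. Note that
\begin{equation}\label{eq:births}
\sum_{\ell<d}\beta_\ell\le\frac{\beta_d}{K-1},\qquad\sum_{\ell\le L}\beta_\ell\le\frac1{K-1}\le s .
\end{equation}

An action $(\ell',A')$ with $A'\ne\emptyset$ \emph{names} the key $\min A'$. Its utility in state $(\ell,A)$ is $1$ if this key is in $A$, and $0$ otherwise. An action with $A'=\emptyset$ has utility $0$. Condition \eqref{eq:utility} holds, and this utility arises from the actuation costs $C_{i,j}=u(i,i)-u(i,j)\in\{0,1\}$.

\emph{Step 2: A protocol with ACKs.}
Use a hold receiver, and sample exactly when $u(X(t),\hat X(t-1))=0$. Let $q_t=\Pr[\alpha(t)=1]$ and $\delta_n=\max_{1\le\ell\le L}\Pr[A_\ell=\emptyset]$. A delivery earns utility $1$ unless the current set is empty, so
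\[
\E[u_t]\ge1-(1-s)q_t-\delta_n .
\]
If $u_t=1$ and $t$ does not end a frame, the named key stays on with probability $1-\epsilon$. Therefore
\[
q_{t+1}\le\epsilon+(1-\epsilon)(1-s)q_t+\delta_n+1/L,
\]
and $\limsup_tq_t\le(\epsilon+\delta_n+1/L)/(\epsilon+s-\epsilon s)$. We have
\[
\frac{\epsilon}{\epsilon+s-\epsilon s}=\frac{\eta}{1+s(1-\eta)}<\eta,
\]
and $\delta_n\to0$ as $n\to\infty$ for fixed $L$. Choose first $L$ and then $n$ so that $\limsup_tq_t\le\eta$. Every slot without a sample has utility $1$, which proves \eqref{eq:goal1}.

\emph{Step 3: Named keys are born at deliveries.}
Fix a feedback-free protocol. Condition on the initial position, choose a complete frame, and condition also on the seed and on all source and channel variables before that frame. Number its slots $1,\ldots,L$. The sets $A_1,\ldots,A_L$ have the law of Step 1. The channel states $h_1,\ldots,h_L$ are i.i.d.\ Bernoulli$(s)$ and independent of the sets. The decision $\alpha_\ell$ and the header in slot $\ell$ are functions of $A_1,\ldots,A_\ell$. For the upper bound, we let an action with $A'=\emptyset$ name key $1$.

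Fix a target slot $t\le L$. A \emph{pattern} $\pi$ is a set $D\subseteq\{1,\ldots,t\}$ together with a header for each slot in $D$. There are at most $(1+2^B)^L$ patterns. Let $k_\pi$ be the key that the receiver would name in slot $t$ if it received the true samples in $D$, with these headers, and blanks elsewhere in the frame. For a fixed pattern, $k_\pi$ is a function of $(A_d)_{d\in D}$ only.

Let $f(k)$ be the first slot of the frame in which key $k$ is on, with $f(k)=\infty$ if there is none. Call $\pi$ \emph{bad} if $f(k_\pi)\notin D\cup\{\infty\}$. We claim that
\begin{equation}\label{eq:bad}
\Pr[\pi\text{ is bad}]\le\frac1{K-2}.
\end{equation}
Condition on $(A_d)_{d\in D}$. This fixes $k_\pi$. The keys are independent, so its trajectory has the law of a single key conditioned on its own values in $D$. Write $f$ for the first on-slot of a single unconditioned key. There are two cases.

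If the key is off throughout $D$, the conditioning event contains $\{f=\infty\}$. By \eqref{eq:births}, the conditional probability of being bad is at most
\[
\frac{\Pr[f<\infty]}{\Pr[f=\infty]}\le\frac1{K-2}.
\]

Otherwise, let $d$ be the first slot of $D$ in which the key is on. Then $\pi$ is bad only if the key was on before $d$. By the Markov property, its values after $d$ can be dropped from the conditioning. The remaining conditioning event contains $\{f=d\}$. By \eqref{eq:births}, the conditional probability is at most
\[
\frac{\Pr[f<d]}{\Pr[f=d]}\le\frac{\beta_d/(K-1)}{\beta_d\big(1-1/(K-1)\big)}=\frac1{K-2}.
\]
This proves \eqref{eq:bad}. By the choice of $K$, the probability that some pattern is bad is at most $s$. This event depends only on the source. The union over patterns covers any information conveyed by timing or headers.

\emph{Step 4: No valid key is named with large probability.}
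For $0\le\ell\le t$, let $k_\ell$ be the key that the receiver would name in slot $t$ if nothing were delivered after slot $\ell$. Define
\[
w_\ell(k)=\Pr[k_\ell=k\mid A_1,\ldots,A_L],\qquad z_\ell=\sum_{k\in A_\ell}w_\ell(k).
\]
The probability is over $h_1,\ldots,h_\ell$, so $w_\ell$ depends only on $A_1,\ldots,A_\ell$. We have $z_0=0$ and $\E[u_t]\le\E[z_t]$.

For every channel realization, $k_\ell=k_\pi$ for a pattern with $D\subseteq\{d\le\ell:h_d=1\}$. Suppose that no pattern is bad and that $k\in A_\ell$. Then $k_\ell=k$ forces $h_{f(k)}=1$, so $w_\ell(k)\le s$. Together with Step 3, this gives
\begin{equation}\label{eq:spread}
\E\Big[\sum_{k\in A_\ell}w_\ell(k)^2\Big]\le2s .
\end{equation}

\emph{Step 5: Reduction to a scalar recursion.}
Given the source, slot $\ell$ is a delivery with probability $s\alpha_\ell$, independently of $k_{\ell-1}$. If it is not a delivery, then $k_\ell=k_{\ell-1}$. Hence
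\begin{equation}\label{eq:z}
z_\ell\le s\alpha_\ell+(1-s\alpha_\ell)\big[(1-\epsilon)z_{\ell-1}+\xi_\ell+J_\ell\big],
\end{equation}
where
\begin{align*}
\xi_\ell&=\sum_{k\in A_{\ell-1}}w_{\ell-1}(k)\big(\one\{k\in A_\ell\}-(1-\epsilon)\big),\\
J_\ell&=\sum_{k\in A_\ell\setminus A_{\ell-1}}w_{\ell-1}(k).
\end{align*}
We have $J_\ell\ge0$ and $\E[J_\ell]\le\beta_\ell$. Given $A_1,\ldots,A_{\ell-1}$, the terms of $\xi_\ell$ are independent with mean zero. So \eqref{eq:spread} gives $\E[\xi_\ell^2]\le2s\epsilon$. Set $y_0=e_0=0$ and
\begin{align}
y_\ell&=s\alpha_\ell+(1-s\alpha_\ell)(1-\epsilon)y_{\ell-1},\label{eq:y}\\
e_\ell&=(1-s\alpha_\ell)\big[(1-\epsilon)e_{\ell-1}+\xi_\ell\big].\notag
\end{align}
Induction in \eqref{eq:z} gives $z_t\le y_t+e_t+\sum_{\ell\le t}J_\ell$.

The decision $\alpha_\ell$ may depend on $\xi_\ell$. We therefore first bound $(1-s\alpha_\ell)^2$ by $1$, and then use that $\xi_\ell$ has conditional mean zero:
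\[
\E[e_\ell^2]\le(1-\epsilon)^2\E[e_{\ell-1}^2]+2s\epsilon .
\]
By induction, $\E[e_\ell^2]\le2s$. With \eqref{eq:births}, we conclude that
\begin{equation}\label{eq:uy}
\E[u_t]\le\E[y_t]+\sqrt{2s}+s .
\end{equation}
The recursion \eqref{eq:y} does not depend on the target slot. Thus \eqref{eq:uy} holds for all $t\le L$ with one process $y_1,\ldots,y_L$.

\emph{Step 6: Timing cannot improve the recursion.}
By \eqref{eq:y}, we have $0\le y_\ell<1$ and
\[
1-y_\ell=(1-s)^{\alpha_\ell}\big(1-(1-\epsilon)y_{\ell-1}\big).
\]
The function
\[
\psi(y)=\ln\frac{1-(1-\epsilon)y}{1-y}=\ln\Big(1+\frac{\epsilon y}{1-y}\Big)
\]
is convex on $[0,1)$, because
\[
\psi''(y)=\frac1{(1-y)^2}-\frac{(1-\epsilon)^2}{(1-(1-\epsilon)y)^2}>0 .
\]
Taking logarithms in the recursion and summing, with $y_0=0$,
\[
\ln\frac1{1-s}\sum_{\ell=1}^L\alpha_\ell=\sum_{\ell=1}^L\psi(y_\ell)-\ln\big(1-(1-\epsilon)y_L\big).
\]
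Let $\bar\alpha$ and $\bar y$ be the averages over the frame. The right side is at least $L\psi(\bar y)$. Since $\bar\alpha\le1$, it follows that
\[
1+\frac{\epsilon\bar y}{1-\bar y}\le(1-s)^{-\bar\alpha}\le1+\frac{s\bar\alpha}{1-s}.
\]
Hence $\bar y\le s\bar\alpha/(s\bar\alpha+(1-s)\epsilon)$ on every path. This bound is concave and increasing in $\bar\alpha$. Remove the conditioning and average \eqref{eq:uy} over frames, noting that the two incomplete frames do not affect the limit. Jensen's inequality and the rate constraint give \eqref{eq:goal2}. \hfill$\square$

\section{Proof of Theorem \ref{th:alg}}\label{app:alg}
Every iterate has rate at most $b$ by \eqref{eq:rate}. Some $u(i,i)$ is positive, so $\langle w,\gamma^H\rangle>0$. Each iteration requires $O(H)$ products of $N\times N$ matrices and one projection onto a simplex, which gives the operation count.

Fix $\eta$ and a protocol $\Pi$ with $R(\Pi)\le\eta$ and profile $x$. Choose a probability vector $w^*$ with $\eta w_i^*\ge\mu_ix_i$, and write $U^*=U^*(\eta)$.

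We first bound the truncation error. Every iterate has $\theta_i\ge\bar\theta\delta/N$, and hence $s_ip_i\ge a$. So $Q^n\le(1-a)^nP^n$ entrywise. Using $u(k,j)\le u(k,k)$, $x_i\le1$, and $\mu P=\mu$, we get
\[
\sum_i\mu_i(\theta_i+x_i)(\gamma_i^\infty-\gamma_i^H)\le\frac{e^{-aH}}a\sum_k\mu_ku(k,k).
\]
The constant action $k$ earns at least $\mu_ku(k,k)$ at rate zero, so the last sum is at most $NU^*$. By the choice of $H$ and by \eqref{eq:dual}, every iterate satisfies
\begin{equation}\label{eq:iter}
U(\Pi)-\delta U^*\le\bar\theta\langle w,\gamma^H\rangle+\eta\langle w^*,\gamma^H\rangle .
\end{equation}

Let $w^m$ and $g^m$ be the vectors in iteration $m$. Since $g^m\ge0$, $\langle w^m,g^m\rangle=1$, and $w_i^m\ge\delta/N$, we have $\|g^m\|_2\le N/\delta$. Define $z\in\mathcal W$ by $z_i=(1-\delta)w_i^*+\delta/N$, and let $\chi=\delta^3/N^2$. Projection does not increase the distance to $z$, so
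\begin{multline*}
\|w^{m+1}-z\|_2^2\le\|w^m-z\|_2^2\\
-2\chi\langle z-w^m,g^m\rangle+\chi^2N^2/\delta^2 .
\end{multline*}
Summing and using $\|w^1-z\|_2^2\le2$,
\[
\frac1{M_0}\sum_{m=1}^{M_0}\big(\langle z,g^m\rangle-1\big)\le\frac1{\chi M_0}+\frac{\chi N^2}{2\delta^2}\le\delta .
\]
Some iterate therefore has $\langle w^*,\gamma^H\rangle\le\frac{1+\delta}{1-\delta}\langle w,\gamma^H\rangle$.

Let $U_{\rm out}$ be the utility of the output, which is at least every recorded value. Applying \eqref{eq:iter} to this iterate, with $\bar\theta/(\bar\theta+\eta)=\rho(b,\eta)$, gives
\[
U(\Pi)-\delta U^*\le\frac{1+\delta}{1-\delta}\,\frac{U_{\rm out}}{\rho(b,\eta)}.
\]
Take the supremum over $\Pi$ and use $(1-\delta)^2/(1+\delta)\ge1-3\delta$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{source} M. Salimnejad, M. Kountouris, and N. Pappas, ``State-aware real-time tracking and remote reconstruction of a Markov source,'' arXiv:2309.11950, 2023.
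\bibitem{pappas} N. Pappas and M. Kountouris, ``Goal-oriented communication for real-time tracking in autonomous systems,'' in \emph{Proc. IEEE ICAS}, 2021.
\bibitem{tcom} M. Salimnejad, M. Kountouris, and N. Pappas, ``Real-time reconstruction of Markov sources and remote actuation over wireless channels,'' \emph{IEEE Trans. Commun.}, 2024.
\bibitem{sal26} M. Salimnejad, A. Ephremides, M. Kountouris, and N. Pappas, ``Optimal sampling and actuation for real-time monitoring of Markov sources,'' arXiv:2604.00748, 2026.
\bibitem{mpr} P. S. Elessawy and N. Pappas, ``Real-time reconstruction of Markov sources over MPR channels,'' arXiv:2608.27116, 2026.
\bibitem{luo} J. Luo and N. Pappas, ``Semantic-aware remote estimation of multiple Markov sources under constraints,'' arXiv:2403.16855, 2024.
\bibitem{cocco} G. Cocco, A. Munari, and G. Liva, ``Remote monitoring of two-state Markov sources via random access channels: An information freshness vs. state estimation entropy perspective,'' arXiv:2303.04507, 2023.
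\bibitem{liyan} S. Liyanaarachchi, S. Ulukus, and N. Akar, ``Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems,'' arXiv:2601.22098, 2026.
\bibitem{lipsa} G. M. Lipsa and N. C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, 2011.
\bibitem{nayyar} A. Nayyar, T. Ba\c{s}ar, D. Teneketzis, and V. V. Veeravalli, ``Optimal strategies for communication and remote estimation with an energy harvesting sensor,'' \emph{IEEE Trans. Autom. Control}, 2013.
\bibitem{chak} J. Chakravorty and A. Mahajan, ``Remote estimation over a packet-drop channel with Markovian state,'' arXiv:1807.09706, 2018.
\bibitem{santi} E. D. Santi, T. Soleymani, and D. G\"und\"uz, ``Remote estimation of Markov processes over costly channels: On implicit information benefits,'' in \emph{Proc. IEEE GLOBECOM}, 2024.
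\bibitem{soleymani} T. Soleymani, M. Assaad, and J. S. Baras, ``Remote state estimation over unreliable channels with unreliable feedback: Strategies and limits,'' arXiv:2501.13192, 2025.
\bibitem{planchon} R. Planchon, F. Chiariotti, F. Mason, A. Zanella, and D. G\"und\"uz, ``On the optimality of implicit feedback in Markov decision processes over imperfect links,'' arXiv:2611.06365, 2026.
\bibitem{kadota} I. Kadota, A. Sinha, and E. Modiano, ``Scheduling algorithms for optimizing age of information in wireless networks with throughput constraints,'' \emph{IEEE/ACM Trans. Netw.}, 2019.
\bibitem{banerjee} S. Banerjee and S. Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback,'' arXiv:2611.36546, 2026.
\bibitem{samuel} E. Samuel-Cahn, ``Comparison of threshold stop rules and maximum for independent nonnegative random variables,'' \emph{Ann. Probab.}, 1984.
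\bibitem{guha} S. Guha, K. Munagala, and P. Shi, ``Approximation algorithms for restless bandit problems,'' \emph{J. ACM}, 2010.
\bibitem{blum} A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth, ``Regret minimization and the price of total anarchy,'' in \emph{Proc. ACM STOC}, 2008.
\bibitem{rough} T. Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J. ACM}, 2015.
\bibitem{zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{sadeghi} M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag, ``No switching policy is optimal for a positive linear system with a bottleneck entrance,'' \emph{IEEE Control Syst. Lett.}, 2019.
\end{thebibliography}
\end{document}
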